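# A short proof of asymptotic normality for recursive kernel-type estimators with strongly mixing spatial data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Central limit theorem; Kernel estimation; Spatial data; Stochastic approximation; Strong mixing

**Abstract.** Bouzebda and Slaoui (2018) introduced recursive kernel-type estimators for spatial data and gave a central limit theorem for them. We give a short proof of asymptotic normality for these estimators. It rests on one inequality, which compares the characteristic function of a mixing sum with that of an independent sum. We make the usual assumptions on kernel, stepsize, bandwidth and smoothness. We also assume bounded one-site and two-site densities, a conditional moment bound of order $p>2$, and a summability condition on the strong mixing coefficients between a site and the distant earlier sites. For coefficients of order $r^{-\theta}$ on $\mathbb Z^N$, this condition holds when $\theta>2Np/(p-2)$. An example shows that this threshold cannot be lowered under the other assumptions.

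## 1. Introduction

Asymptotic normality of kernel density estimators goes back to Parzen (1962). For independent data, Mokkadem et al. (2009) proved it for the recursive estimators generated by stochastic approximation. For mixing random fields, two methods have been widely used. Tran (1990) and Hallin et al. (2004) cut the region into large and small blocks, discard the small ones and decouple the large ones. El Machkouri (2011), following Rio (1995) and Dedecker (1998), replaces the summands one at a time by Gaussian variables. This requires Taylor expansions under dependence, a tuned radius separating near sites from far ones, and a separate argument for the squared summands.

Recursive estimators for spatial data were studied by Amiri et al. (2016), who obtained the mean squared error and an almost sure rate for a density estimator. Bouzebda and Slaoui (2018) considered a recursive form of the general kernel-type estimators of Einmahl and Mason (2000). El Machkouri and Reding (2021) proved a central limit theorem for a spatial version of the recursive estimator of Hall and Patil.

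The subject of this note is the central limit theorem of Bouzebda and Slaoui (2018, Theorem 1), whose setting is as follows. Let $(\mathbf Z_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be a random field in which each variable has the law of a pair $(\mathbf X,Y)\in\mathbb R^d\times\mathbb R$ with density $g_{\mathbf X,Y}$. Stationarity is not required. The field is observed at distinct sites $s_1,s_2,\dots$, in an arbitrary deterministic order. We abbreviate the subscript $s_k$ to $k$, so that $\mathbf Z_k=(\mathbf X_k,Y_k)$, $\gamma_k$ and $h_k$ are the observation, stepsize and bandwidth at $s_k$.

Fix $\mathbf x\in\mathbb R^d$, a measurable function $f$ and real numbers $c_f(\mathbf x)$, $d_f(\mathbf x)$. Put
$$
w(y)=c_f(\mathbf x)f(y)+d_f(\mathbf x),\qquad W_k=w(Y_k),\qquad K_k=K\big(h_k^{-1}(\mathbf x-\mathbf X_k)\big).
$$
The estimator $\widehat\Psi_n=\widehat\Psi_{n,h_n}(\mathbf x,f,K)$ is given by $\widehat\Psi_0=0$ and
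$$
\widehat\Psi_n=(1-\gamma_n)\widehat\Psi_{n-1}+\gamma_nU_n,\qquad U_n=h_n^{-d}W_nK_n. \tag{1.1}
$$
The choice $w\equiv1$ gives the recursive density estimator.

Our proof removes the dependence before making any Gaussian approximation. Lemma 1 bounds the cost of doing so by a sum over pairs of sites, and dominated convergence shows that this sum vanishes in the limit. What remains is Lyapunov's theorem for independent variables. The proof uses no blocks, coupling, truncation or separating radius, and it does not need the variance of the dependent sum.

The ingredients of Lemma 1 come from earlier work:

- The reduction to covariances of complex exponentials appears in Bardet et al. (2008), who apply it to kernel estimators for time series. They also combine a joint-density bound with a dependence bound, as do Coulon-Prieur and Doukhan (2000).
- Telescoping over sites ordered by distance is the device of Rio (1995) and Dedecker (1998), used for kernel estimators by El Machkouri (2011).
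- The resulting inequality has the shape of Newman's (1980) inequality for associated variables.

The simplification here is to apply the telescoping directly to the exponentials, and to all sites, near and far alike.

**Scope.** The text of Bouzebda and Slaoui (2018) available to us ends after their assumption (A1). The estimator, Definition 1 and (A1) below are theirs. Assumptions (A2)–(A4) and the wording of Theorem 1 are our formulation, modelled on Mokkadem et al. (2009, Theorem 1). We have not been able to compare them with the printed statement or its proof. For this reason we keep the assumptions weak, and we show in Proposition 1 that our mixing exponent cannot be lowered under the remaining assumptions. We do not treat the almost sure rate or the MISE.

Section 2 states the assumptions and results, Section 3 comments on them, and Section 4 contains the proofs.

## 2. Assumptions and main results

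Stepsizes and bandwidths are taken in the class of Galambos and Seneta (1973).

**Definition 1.** A positive deterministic sequence $(v_n)$ belongs to $\mathcal{GS}(\nu)$ if $n(1-v_{n-1}/v_n)\to\nu$.

Equivalently, $v_n/v_{n-1}=1+\nu/n+o(1/n)$. Hence indices add under products and scale under powers, and $\log v_n/\log n\to\nu$.

Let $|\cdot|$ denote the maximum norm on $\mathbb Z^N$. For $r\ge1$ set
$$
\varphi(r)=\sup\big|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')\big|,
$$
where the supremum is over $k\ge1$, $A\in\sigma(\mathbf Z_k)$ and $A'\in\sigma(\mathbf Z_j:\ j<k,\ |s_j-s_k|\ge r)$. For $l=1,2$ set
$$
G_l(\mathbf u)=\int_{\mathbb R}w(y)^l\,g_{\mathbf X,Y}(\mathbf u,y)\,dy .
$$
The quantity to be estimated is $\Psi=G_1(\mathbf x)$. We make the following assumptions.

**(A1)** $K:\mathbb R^d\to\mathbb R$ is bounded and continuous, with $\int K=1$. For each $j$, $\int z_jK(\mathbf z)\,d\mathbf z=0$ and $\int z_j^2|K(\mathbf z)|\,d\mathbf z<\infty$.

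**(A2)**
- (i) $(\gamma_n)\in\mathcal{GS}(-\alpha)$ with $0<\alpha\le1$.
- (ii) $(h_n)\in\mathcal{GS}(-a)$ with $0<a<\alpha/d$.
- (iii) $\lim n\gamma_n$ exists and lies in $(\nu,\infty]$, where $\nu=\min\{2a,(\alpha-ad)/2\}$.

**(A3)**
- (i) For some $p\in(2,\infty)$, the function $\mathbf u\mapsto\int(1+|w(y)|^p)\,g_{\mathbf X,Y}(\mathbf u,y)\,dy$ is bounded.
- (ii) At the point $\mathbf x$, $G_1$ is twice differentiable and $G_2$ is continuous.

**(A4)**
- (i) The pairs $(\mathbf X_j,\mathbf X_k)$, $j\ne k$, have densities bounded by a common constant.
- (ii) $\sum_{r\ge1}r^{N-1}\varphi(r)^{1/2-1/p}<\infty$.

Write
$$
\xi=\lim_{n\to\infty}\frac1{n\gamma_n},\qquad
B=\frac12\sum_{i,j=1}^d\frac{\partial^2G_1}{\partial u_i\partial u_j}(\mathbf x)\int z_iz_jK(\mathbf z)\,d\mathbf z,\qquad
\sigma^2=G_2(\mathbf x)\int K^2 .
$$
If $K$ is even in each coordinate, only the terms with $i=j$ remain in $B$.

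**Theorem 1.** *Assume (A1)–(A4).*

1. *If $\gamma_n^{-1}h_n^{d+4}\to c\in[0,\infty)$, then*
$$
\sqrt{\gamma_n^{-1}h_n^d}\,\big(\widehat\Psi_n-\Psi\big)\xrightarrow{\ \mathcal D\ }\mathcal N\left(\frac{\sqrt c\,B}{1-2a\xi},\ \frac{\sigma^2}{2-(\alpha-ad)\xi}\right),
$$
*where the mean is read as $0$ when $c=0$.*

2. *If $\gamma_n^{-1}h_n^{d+4}\to\infty$, then*
$$
h_n^{-2}\big(\widehat\Psi_n-\Psi\big)\xrightarrow{\ \mathbb P\ }\frac{B}{1-2a\xi}.
$$

**Remark 1.** A common spatial assumption bounds the strong mixing coefficient between finite sets $E$ and $F$ by $C\min(\#E,\#F)\operatorname{dist}(E,F)^{-\theta}$. It implies $\varphi(r)=O(r^{-\theta})$, and then (A4)(ii) holds for $\theta>2Np/(p-2)$. When $w$ is bounded, $p$ may be taken arbitrarily large, so $\theta>2N$ suffices. If mixing is instead assumed for the sequence $\mathbf Z_1,\mathbf Z_2,\dots$, the theorem can be applied with $N=1$ and $s_k=k$.

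The next result plays no part in the proof of Theorem 1.

**Proposition 1.** *Let $N\ge1$, $p>2$ and $0<\theta<2Np/(p-2)$. There is an example with $d=1$, $\gamma_n=1/n$ and $h_n=n^{-1/5}$ in which (A1)–(A3) and (A4)(i) hold and $\varphi(r)=O(r^{-\theta})$, but $\sqrt{nh_n}(\widehat\Psi_n-\Psi)$ is not tight. If $\theta<2N$, one may take $w\equiv1$.*

## 3. Concluding remarks

The geometry of the sites enters the proof only through the number of lattice points at a given distance. This is why neither the shape of the observed region nor the order of observation is restricted. Theorem 1 and Proposition 1 leave open the endpoint $\theta=2Np/(p-2)$. Mixing bounds that grow with the size of the larger of the two sets are not covered by (A4). Exact almost sure rates require tail estimates that Lemma 1 does not provide.

## 4. Proofs

Put $q=1-2/p$. The letter $C$ denotes constants that do not depend on $j$, $k$ or $n$. Besides Lévy's continuity theorem, we use two classical results.

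*Davydov's inequality* (Hall and Heyde, 1980, Corollary A.2). Let $S,S'\in L^p$ be real. If $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|\le\tau$ for all $A\in\sigma(S)$ and $A'\in\sigma(S')$, then
$$
|\operatorname{Cov}(S,S')|\le8\tau^q\|S\|_p\|S'\|_p .
$$
For complex variables we set $\operatorname{Cov}(S,S')=\mathbb E[SS']-\mathbb ES\,\mathbb ES'$. Splitting into real and imaginary parts gives the same bound with constant $32$.

*Lyapunov's theorem* (Billingsley, 1995, Theorem 27.3). For each $n$, let $\chi_{n1},\dots,\chi_{nn}$ be independent and centred. If $\sum_k\mathbb E\chi_{nk}^2\to s^2$ and $\sum_k\mathbb E|\chi_{nk}|^p\to0$, then $\sum_k\chi_{nk}\to\mathcal N(0,s^2)$ in distribution. The case $s=0$ follows from Chebyshev's inequality.

### 4.1. Two lemmas

**Lemma 1.** *For $1\le k\le n$, let $\zeta_k\in L^p$ be real and $\sigma(\mathbf Z_k)$-measurable. Then*
$$
\Big|\mathbb Ee^{\mathrm i\sum_k\zeta_k}-\prod_k\mathbb Ee^{\mathrm i\zeta_k}\Big|
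\le\sum_{j<k}\min\Big\{\mathbb E|\zeta_j\zeta_k|+\mathbb E|\zeta_j|\,\mathbb E|\zeta_k|,\ \ 32\,\varphi(|s_j-s_k|)^q\|\zeta_j\|_p\|\zeta_k\|_p\Big\}.
$$

**Proof.** Let $e_k=e^{\mathrm i\zeta_k}$. Taking the factors out of the expectation one at a time gives
$$
\mathbb E\prod_ke_k-\prod_k\mathbb Ee_k=\sum_k\operatorname{Cov}\Big(e_k,\prod_{j<k}e_j\Big)\prod_{l>k}\mathbb Ee_l ,
$$
and the last product has modulus at most $1$.

Fix $k$ and list the indices $j<k$ in order of nondecreasing $|s_j-s_k|$. Let $R_{jk}$ be the product of those $e_l$ whose index follows $j$ in this list. Then $\prod_{j<k}e_j=1+\sum_{j<k}(e_j-1)R_{jk}$, so
$$
\operatorname{Cov}\Big(e_k,\prod_{j<k}e_j\Big)=\sum_{j<k}\operatorname{Cov}\big(e_k-1,\ (e_j-1)R_{jk}\big).
$$
The two arguments of the last covariance have moduli at most $|\zeta_k|$ and $|\zeta_j|$, which gives the first bound in the minimum. The first argument depends only on $\mathbf Z_k$. The second depends only on the $\mathbf Z_l$ with $l<k$ and $|s_l-s_k|\ge|s_j-s_k|$. Davydov's inequality therefore gives the second bound. ∎

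The second lemma is a standard fact of stochastic approximation; compare Chung (1954) and Mokkadem et al. (2009, Lemma 2). Its proof uses only $\gamma_n\to0$ and $\sum\gamma_n=\infty$, both of which follow from (A2).

**Lemma 2.** *If $x_n=(1-\mu_n\gamma_n)x_{n-1}+\gamma_ny_n$ with $\mu_n\to\mu>0$ and $y_n\to y$, then $x_n\to y/\mu$.*

**Proof.** Let $z_n=x_n-y/\mu$ and $\varepsilon>0$. For large $n$ we have $0<\mu_n\gamma_n<1$, $|y_n/\mu_n-y/\mu|\le\varepsilon$, and
$$
z_n=(1-\mu_n\gamma_n)z_{n-1}+\mu_n\gamma_n\,(y_n/\mu_n-y/\mu).
$$
Hence $(|z_n|-\varepsilon)_+\le(1-\mu_n\gamma_n)(|z_{n-1}|-\varepsilon)_+$. Since $\sum\mu_n\gamma_n=\infty$, we get $\limsup|z_n|\le\varepsilon$. ∎

### 4.2. Proof of Theorem 1

**Step 1: a common normalization.** Let $v_n=(\gamma_n^{-1}h_n^d)^{1/2}$ in case 1 and $v_n=h_n^{-2}$ in case 2, with $v_0=1$. Then
$$
v_nh_n^2\to b,\qquad \ell_n:=v_n^2\gamma_nh_n^{-d}\to\ell,
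$$
where $(b,\ell)=(\sqrt c,1)$ in case 1 and $(b,\ell)=(1,0)$ in case 2.

The sequence $\gamma_n^{-1}h_n^{d+4}$ has index $\alpha-ad-4a$. This index is nonpositive in case 1, zero if moreover $c>0$, and nonnegative in case 2. Thus $\nu=(\alpha-ad)/2$ in case 1, and $\nu=2a$ whenever $b\neq0$. In both cases $(v_n)\in\mathcal{GS}(\nu)$, and $\lambda:=1-\nu\xi$ is positive by (A2)(iii). Both parts of the theorem therefore amount to
$$
T_n:=v_n(\widehat\Psi_n-\Psi)\xrightarrow{\ \mathcal D\ }\mathcal N\Big(\frac{bB}{\lambda},\frac{\ell\sigma^2}{2\lambda}\Big). \tag{4.1}
$$

By (1.1) and $1/n=(\xi+o(1))\gamma_n$,
$$
T_n=\rho_nT_{n-1}+\gamma_nv_n(U_n-\Psi),\qquad \rho_n:=(1-\gamma_n)\frac{v_n}{v_{n-1}}=1-(\lambda+o(1))\gamma_n. \tag{4.2}
$$
Put $P_{nk}=\prod_{l=k+1}^n\rho_l$. For $m>0$ we have $|\rho_n|^m=1-(m\lambda+o(1))\gamma_n$, so Lemma 2 gives
$$
\sum_{k=1}^n|P_{nk}|^m\gamma_ky_k\to\frac{y}{m\lambda}\qquad\text{whenever }y_k\to y. \tag{4.3}
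$$
Iterating (4.2), we obtain
$$
T_n-\mathbb ET_n=\sum_{k=1}^na_{nk}(V_k-\mathbb EV_k),\qquad V_k=h_k^{-d/2}W_kK_k,\qquad a_{nk}=P_{nk}\sqrt{\gamma_k\ell_k}.
$$

**Step 2: the mean.** By (A1),
$$
\frac{\mathbb EU_n-\Psi}{h_n^2}=\int K(\mathbf z)\,\frac{G_1(\mathbf x-h_n\mathbf z)-G_1(\mathbf x)+h_n\mathbf z\cdot\nabla G_1(\mathbf x)}{h_n^2}\,d\mathbf z .
$$
The fraction tends to $\frac12\mathbf z^{\top}\nabla^2G_1(\mathbf x)\mathbf z$. Its modulus is at most $C\|\mathbf z\|^2$: use Taylor's formula when $h_n\|\mathbf z\|$ is small, and the boundedness of $G_1$ otherwise. So the integral tends to $B$. Taking expectations in (4.2) and applying Lemma 2 gives
$$
\mathbb ET_n\to bB/\lambda. \tag{4.4}
$$

**Step 3: the independent sum.** The kernel is bounded and integrable. The same change of variables, together with (A3), gives
$$
\mathbb E|V_k|\le Ch_k^{d/2},\qquad \mathbb E|V_k|^p\le Ch_k^{d(1-p/2)},\qquad
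\mathbb EV_k^2=\int K^2(\mathbf z)G_2(\mathbf x-h_k\mathbf z)\,d\mathbf z\to\sigma^2. \tag{4.5}
$$
In particular $\operatorname{Var}V_k\to\sigma^2$. Also $\gamma_kh_k^{-d}\to0$, because $ad<\alpha$. Applying (4.3) with $m=2$ and with $m=p$, we get
$$
\sum_ka_{nk}^2\operatorname{Var}V_k\to\frac{\ell\sigma^2}{2\lambda},\qquad
\sum_k|a_{nk}|^p\,\mathbb E|V_k-\mathbb EV_k|^p\le C\sum_k|P_{nk}|^p\gamma_k(\gamma_kh_k^{-d})^{p/2-1}\to0 .
$$
Lyapunov's theorem, applied to independent copies of the $V_k$, shows that for each real $t$,
$$
\prod_{k=1}^n\mathbb Ee^{\mathrm ita_{nk}(V_k-\mathbb EV_k)}\to\exp\Big(-\frac{t^2}{2}\cdot\frac{\ell\sigma^2}{2\lambda}\Big). \tag{4.6}
$$

**Step 4: removing the dependence.** Let $j\ne k$. Since $K$ is bounded,
$$
|W_jK_jW_kK_k|\le C\big(|W_j|^p|K_j|\big)^{1/p}\big(|W_k|^p|K_k|\big)^{1/p}|K_jK_k|^q .
$$
We have $\mathbb E[|W_k|^p|K_k|]\le Ch_k^d$ by (A3)(i), and $\mathbb E|K_jK_k|\le Ch_j^dh_k^d$ by (A4)(i). Hölder's inequality with exponents $(p,p,1/q)$ then gives $\mathbb E|V_jV_k|\le C(h_jh_k)^{d(1/p+q-1/2)}$, and $1/p+q-1/2=q/2$. Set $u_{jk}=(h_jh_k)^{dq/2}$. Using also (4.5) and the boundedness of $(h_k)$, we obtain
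$$
\mathbb E|V_jV_k|+\mathbb E|V_j|\,\mathbb E|V_k|\le Cu_{jk},\qquad \|V_j\|_p\|V_k\|_p\le C/u_{jk}. \tag{4.7}
$$

Let $\Delta_n$ be the modulus of the difference between $\mathbb Ee^{\mathrm it(T_n-\mathbb ET_n)}$ and the product in (4.6). Centring multiplies both by the same number of modulus one, so we may apply Lemma 1 with $\zeta_k=ta_{nk}V_k$. By (4.7) and the inequality $\min\{u,v/u\}\le\min\{u,\sqrt v\}$,
$$
\Delta_n\le Ct^2\sum_{j<k\le n}|a_{nj}a_{nk}|\min\big\{u_{jk},\ \varphi(|s_j-s_k|)^{q/2}\big\}.
$$
The minimum is symmetric in $j$ and $k$, and $u_{jk}\le Ch_k^{dq/2}$. Since $2|a_{nj}a_{nk}|\le a_{nj}^2+a_{nk}^2$ and the sites are distinct,
$$
\Delta_n\le Ct^2\sum_{k=1}^na_{nk}^2\,\delta_k,\qquad
\delta_k=\sum_{s\in\mathbb Z^N\setminus\{0\}}\min\big\{h_k^{dq/2},\ \varphi(|s|)^{q/2}\big\}.
$$
There are $O(r^{N-1})$ lattice points of norm $r$, so $\sum_{s\neq0}\varphi(|s|)^{q/2}<\infty$ by (A4)(ii). Dominated convergence gives $\delta_k\to0$, and then (4.3) gives $\Delta_n\to0$. Together with (4.4) and (4.6), this proves (4.1). ∎

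**Remark 2.** Let $g_{jk}$ be the density of $(\mathbf X_j,\mathbf X_k)$. Suppose in addition that
$$
\mathbb E\big[|W_jW_k|\ \big|\ \mathbf X_j=\mathbf u,\ \mathbf X_k=\mathbf u'\big]\,g_{jk}(\mathbf u,\mathbf u')
$$
is bounded uniformly in $j\neq k$, $\mathbf u$ and $\mathbf u'$. The first bound in (4.7) then improves to $Cu$ with $u=(h_jh_k)^{d/2}$, while the second reads $Cu^{-q}$. Since $\min\{u,(\varphi/u)^q\}\le\min\{u,\varphi^{q/(1+q)}\}$, the same proof works with the larger exponent $(p-2)/(2p-2)$ in (A4)(ii).

### 4.3. Proof of Proposition 1

Since $2N/\theta>1-2/p$, we can choose $\beta\in[0,1/p)$ and $\kappa$ with
$$
1-2\beta<\kappa<\min\{2N/\theta,\ 3/2\}.
$$
If $\theta<2N$, we take $\beta=0$. Let $X$ be standard normal, let $Y$ be independent of $X$ and uniform on $(0,1)$, and let $Q$ be their joint law. Take $x=0$, $w(y)=y^{-\beta}$ and $K(z)=(1-|z|)_+$. Then (A1)–(A3) hold. Enumerate $\{1,2,\dots\}^N$ so that, for every $l$, the first $l^N$ sites form $\{1,\dots,l\}^N$.

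*The field.* For $m\ge1$ put $n=2^{mN}$ and $h=h_n$. Below, $\asymp$ denotes two-sided bounds with constants independent of $m$. Tile the shell $\{1,\dots,2^m\}^N\setminus\{1,\dots,2^{m-1}\}^N$ by cubes of side $L=2^{\lfloor\kappa m/5\rfloor}$. Each cube has $M=L^N\asymp h^{-\kappa}$ sites. Let
$$
A=[-h/2,h/2]\times[h/2,h],\qquad \pi=Q(A)\asymp h^2,
$$
and note that $\pi\le1/2$.

Give each cube a Bernoulli variable $\epsilon$ with mean $\pi$. Give each of its sites two variables $\mathbf Z_k^1\sim Q(\cdot\mid A)$ and $\mathbf Z_k^0\sim Q(\cdot\mid A^c)$, and set $\mathbf Z_k=\mathbf Z_k^\epsilon$. Sites outside all the shells receive variables with law $Q$. All these draws are independent. Every $\mathbf Z_k$ then has law $Q$.

*The dependence assumptions.* Sites that do not share a cube are independent. Within a cube, the density of $(X_j,X_k)$ is at most $C\pi h^{-2}+C$. So (A4)(i) holds.

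If $s_k$ lies in a cube of side $L\le r$, then $\mathbf Z_k$ is independent of the variables at distance at least $r$. Suppose instead that $L>r$. Outside an event of probability $\pi$, $\mathbf Z_k$ equals $\mathbf Z_k^0$, which is independent of $(\mathbf Z_j)_{j\ne k}$. The mixing coefficient is then at most $2\pi\le CL^{-2N/\kappa}\le Cr^{-\theta}$. Thus $\varphi(r)=O(r^{-\theta})$.

*Failure of tightness.* We have $\sqrt{nh}\,\widehat\Psi_n=h^3\sum_{k\le n}U_k$, and $h\le h_k\le Ch$ on the $m$-th shell. A cube of this shell contributes $D^\epsilon$ to the sum, where $D^0$ and $D^1$ are computed from the $\mathbf Z_k^0$ and the $\mathbf Z_k^1$ respectively. Put $\eta=Mh^{2-\beta}$, which tends to $0$ because $\kappa+\beta<2$. Then
$$
D^1\asymp\eta,\qquad D^0\ge0,\qquad \mathbb ED^0\le CMh^3=o(\eta).
$$
By Markov's inequality, $D^1-D^0\asymp\eta$ with probability at least $1/2$ when $m$ is large.

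Fix $t\ne0$. Averaging first over $\epsilon$, we find $c_t>0$ such that, for large $m$,
$$
|\mathbb Ee^{\mathrm itD^\epsilon}|\le\mathbb E\big|1-\pi+\pi e^{\mathrm it(D^1-D^0)}\big|
\le1-\pi(1-\pi)\,\mathbb E\big[1-\cos\big(t(D^1-D^0)\big)\big]\le1-c_t\pi\eta^2 .
$$
The shell contains at least $n/(2M)$ cubes, which are independent of each other and of the rest of the field. Moreover
$$
(n/M)\,\pi\eta^2\asymp h^{1-2\beta-\kappa}\to\infty .
$$
So, along $n=2^{mN}$, the characteristic function of $\sqrt{nh_n}(\widehat\Psi_n-\Psi)$ tends to $0$ at every $t\ne0$. This rules out tightness. ∎
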